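# Variable length trajectory hybrid Monte Carlo without rejections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid Monte Carlo (HMC) corrects the error of a numerical integrator by rejecting some of the simulated trajectories. The variable length trajectory compressible HMC of Nishimura and Dunson extends this correction to reversible variable step size integrators, with an acceptance probability guaranteed to exceed $1/2$ as the step size vanishes. This article raises the guarantee to exactly one and attains it at positive step size. The proposed algorithm satisfies detailed balance at every step size. On any compact set of initial states, once the step size is small, it always moves to within $O(\Delta s)$ of the exact endpoint, and it computes only two integration steps beyond those it travels. The method relies on a slightly biased choice of the direction of integration. We give an example in which every scheme without such a choice rejects at a rate of order at least $\Delta s^2$, while ours rejects at a rate $O(e^{-c/\Delta s^2})$. A general version handles any symmetric termination criterion and never rejects, whatever the step size.

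## I. Introduction

Many computations in molecular simulation and Bayesian statistics require samples from a density $\rho_0(q)\propto e^{-U(q)}$. HMC [1] and its Riemann manifold version (RMHMC) [2] attach a momentum to $q$ and follow Hamiltonian dynamics for a time $t$. The exact dynamics would need no correction. A numerical approximation does, and the customary Metropolis test occasionally discards a whole trajectory.

Compressible HMC (CHMC) [3] admits reversible integrators that do not preserve volume. Nishimura and Dunson [4] observed that it performs poorly with variable step size integrators, because a fixed number of steps then covers a varying amount of time. Their *variable length trajectory CHMC* (VLT-CHMC) lets the number of steps depend on the trajectory. They prove that it satisfies detailed balance, and that its acceptance probability has a lower bound above $1/2$ in the small step size limit. The bound equals one only when the ratio of the step sizes at the two ends of the trajectory is an integer.

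This article shows that the remaining rejections can be removed, including those caused by the energy error. Instead of fixing a proposal and then rejecting the excess probability flux, we fix the flux along the trajectory and derive the proposal from it. We call the result *flux-matched CHMC* (FM-CHMC). The main result, Theorem 3, gives acceptance probability exactly one, with the order of accuracy of VLT-CHMC and the same number of steps up to an additive constant. Theorem 1 shows that no refinement of the acceptance rule alone can do this in general. Theorem 4 improves the general form of VLT-CHMC in the same way.

Several locally adaptive samplers have appeared since Ref. [4]. Gibbs self-tuning (GIST) [5] draws the path length from a state-dependent distribution, which then enters the Metropolis ratio. WALNUTS [6] adapts the step size within a trajectory. Its fixed integration time version, due to Tran, Kleppe and Bou-Rabee [7], needs no Jacobian, but rejects because of both energy error and failed reversibility checks. The No-U-Turn sampler and multinomial HMC [8, 9] have no final Metropolis test, but their output is spread over the computed trajectory. Jump process versions of HMC [10, 11] replace rejections by holding times and momentum flips. To our knowledge, no earlier exact algorithm reaches the end of the computed trajectory with certainty for a general integrator.

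Our construction borrows several ideas. Defining transitions by overlaps of cumulative weights is due to Suwa and Todo [12]. Suwa's cyclic shift by half the total weight [13] is the closest precedent, although on a trajectory it would travel only half of the computed length. The difference between forward and backward acceptance probabilities is the flip rate of lifted chains [10, 11, 14]. Flux conservation along an orbit appears in Neklyudov and Welling [15]. What is new here is a prescribed, non-constant flux, realized by a single choice of direction at the start of the trajectory.

Section II fixes the notation and recalls VLT-CHMC. Section III A develops FM-CHMC for variable step size integrators, Section III B treats general termination criteria, and Section III C treats state-dependent integration times. Section IV applies the method to the leapfrog integrator in high dimension. Proofs are in the appendices.

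## II. Review of variable length trajectory CHMC

### A. Basic theory

Write $z=(q,p)\in\mathbb R^{2d}$ and $R(q,p)=(q,-p)$. A function $f$ is *even* if $f\circ R=f$ and *odd* if $f\circ R=-f$. Let $\rho\propto e^{-H}$ be a positive even probability density with position marginal $\rho_0$, and let $E_\rho$ denote expectation under $\rho$.

A *reversible map* is a $C^1$ diffeomorphism $F$ with $F^{-1}=R\circ F\circ R$. Given $z_0$, put

$$
z_i=F^i(z_0),\qquad w_i=\rho(z_i)\,|DF^i(z_0)|,\qquad i\in\mathbb Z, \tag{1}
$$

where $|DF^i|$ is the absolute Jacobian determinant. As in Refs. [3, 4], we assume that these weights can be computed up to a common factor. CHMC chooses $n$ independently of $z_0$ and accepts $Rz_n$ with probability $\min\{1,w_n/w_0\}$.

VLT-CHMC instead integrates until a termination criterion $b_n(z_0,\dots,z_n)\in\{0,1\}$ equals one, or until $N_{\max}$ steps have been taken. The criterion must satisfy a monotonicity condition and the symmetry

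$$
b_n(z_0,\dots,z_n)=b_n(Rz_n,\dots,Rz_0). \tag{2}
$$

States whose trajectories end at the same point are grouped together. A Metropolis test then compares the total weights of the initial and final groups.

### B. Example: variable step size integrators

Let $\Phi_\tau$ be the Hamiltonian flow and $g>0$ an even step size controller. A variable step size integrator $F=F_{\Delta s}$ approximates the flow $\Psi_s$ of

$$
\frac{dq}{ds}=g\,\nabla_pH,\qquad \frac{dp}{ds}=-g\,\nabla_qH .
$$

Our small step size results use the following standard hypothesis.

**Assumption A.** The functions $H$ and $g$ are smooth and $\Phi_\tau$ exists for all $\tau$. The map $F_{\Delta s}$ is reversible for small $\Delta s$ and is jointly smooth in $(\Delta s,z)$ near $\{0\}\times\mathbb R^{2d}$. For some integer $r\ge1$, it satisfies $F_{\Delta s}=\Psi_{\Delta s}+O(\Delta s^{r+1})$ locally uniformly.

To approximate $\Phi_t$, VLT-CHMC takes

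$$
N(z_0)=\min\Big\{n:\ \sum_{i=1}^n\frac{\Delta s}{2}\big(g(z_{i-1})+g(z_i)\big)>t\Big\} \tag{3}
$$

steps. If $\xi=g(z_0)/g(\Phi_tz_0)>1$, Ref. [4] bounds the limiting acceptance probability from below by

$$
\lfloor\xi\rfloor/\xi>1/2 . \tag{4}
$$

An analogous statement holds when $\xi<1$.

## III. Flux-matched CHMC

### A. Special case of FM-CHMC

#### 1. Motivation: limitations of forward proposals

The loss in (4) comes from rounding to whole steps, so one might hope to remove all rejections by a better acceptance rule. This is not possible in general.

Consider a family of transition rules, indexed by $\Delta s$, which accept a move from $z$ to $RF^n(z)$ with probability $\beta_n(z)$. Call it a *forward scheme* if

- the accepted moves satisfy detailed balance with respect to $\rho$, and
- $\beta_n(z)=0$ unless $|n-N(z)|\,\Delta s\le\epsilon(\Delta s)$, where $\epsilon(\Delta s)\to0$.

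Nothing is assumed about the cost of computing $\beta_n$ or about what follows a rejection. When $g$ is bounded above and away from zero, VLT-CHMC is a forward scheme. So is a GIST sampler whose number of steps is concentrated near $N$ in this sense.

**Theorem 1.** *Let $H=(|q|^2+|p|^2)/2$ with $d=2$. There are a controller $g$, equal to one outside a compact set, a variable step size leapfrog integrator satisfying Assumption A with $r=2$, and a compact set $K$ with the following property. For each $t>0$ there is $c>0$ such that every forward scheme satisfies*

$$
\liminf_{\Delta s\to0}\ \Delta s^{-2}\int_K\Big(1-\sum_n\beta_n\Big)\rho\,dz\ \ge\ c .
$$

The proof, in Appendix A 1, exploits the drift of conserved quantities under reversible integrators, a phenomenon known from Ref. [16]. Our algorithm escapes the bound by tilting the distribution of the initial momentum, without changing that of the position.

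#### 2. Algorithm: prescribing the flux along a trajectory

Let

$$
L(z)=\frac{t}{g(z)\,\Delta s} \tag{5}
$$

be the nominal number of steps at $z$. View the orbit as a row of sites carrying masses $w_i$. If half of the mass travels forward for a time $t$, then roughly $L(z_i)w_i/2$ crosses from site $i$ to site $i+1$. We prescribe this flux to be

$$
\Lambda_i=\tfrac12\min\{L(z_i)w_i,\ L(z_{i+1})w_{i+1}\}. \tag{6}
$$

Suppose site $i$ sends a fraction $\theta$ of its mass forward and the rest backward. By detailed balance it receives $(1-\theta)w_i$ from behind. Conservation of mass then requires $\Lambda_i-\Lambda_{i-1}=(2\theta-1)w_i$, which determines $\theta$. To determine the destinations, we deliver the mass in transit in the order in which it was sent.

Define the one-step error

$$
\delta(z)=\log\frac{L(z)\rho(z)}{L(Fz)\,\rho(Fz)\,|DF(z)|}
$$

and the functions

$$
\lambda=\tfrac12L\min\{1,e^{-\delta}\},\qquad \kappa=\lambda-\lambda\circ R . \tag{7}
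$$

Then $\Lambda_i-\Lambda_{i-1}=\kappa(z_i)w_i$, so the required fraction is $(1+\kappa)/2$. To cover the case $|\kappa|>1$, put

$$
\theta=\min\Big\{1,\Big(\frac{1+\kappa}{2}\Big)_+\Big\},\qquad m=\max\{1,|\kappa|\},\qquad a=\theta m . \tag{8}
$$

**Algorithm 1 (FM-CHMC).** From the current position $q$:

1. Draw $p$ from $\rho(p\mid q)$ and let $z=(q,p)$. Set $z_0=z$ with probability $\theta(z)$, and $z_0=Rz$ otherwise.
2. Draw $u$ uniformly from $(0,1)$ and set $x=\big(\lambda(Rz_0)+u\,a(z_0)\big)w_0$. Integrate until the first $n\ge0$ such that
$$
Y_n:=\sum_{i=0}^n a(Rz_i)\,w_i\ \ge\ x. \tag{9}
$$
3. Move to the position of $z_n$ with probability $\min\{1,\ m(z_0)/m(z_n)\}$. Otherwise remain at $q$.

If (9) never holds, we set $n=\infty$ and count a rejection. With the choice (5), the algorithm uses only $z_{-1},\dots,z_{n+1}$, so a move of $n$ steps costs $n+2$ applications of the integrator. **Step 3 accepts with certainty whenever $|\kappa(z_n)|\le1$.**

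#### 3. Theory: FM-CHMC and detailed balance

The next result assumes nothing about the accuracy of $F$ and does not use the form (5). It is proved in Appendix B 1.

**Theorem 2.** *Let $F$ be a reversible map and $L$ a positive, even, measurable function.*

*(a) Algorithm 1 satisfies detailed balance with respect to $\rho_0$.*

*If moreover $q\sim\rho_0$ and $E_\rho L<\infty$, then:*

*(b) For every measurable $\varphi\ge0$, we have $E\sum_{i=0}^{n-1}\varphi(z_i)\le E_\rho[L\varphi]$. In particular $E\,n\le E_\rho L$.*

*(c) The density of $z_0$ is $2\theta\rho$, and that of $Rz_n$ is at most $2a\rho$.*

*(d) The rejection probability is at most $E_\rho(|\kappa|-1)_+$.*

For the choice (5), part (b) bounds the mean cost by $t\,E_\rho[1/g]/\Delta s+2$ at every step size. The first term is the mean rescaled duration of an exact trajectory of length $t$, divided by $\Delta s$.

#### 4. Theoretical efficiency: improvement over VLT-CHMC

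**Theorem 3.** *Suppose Assumption A holds and $L$ is given by (5).*

*(a) For every compact set $K$ there are $C,\Delta s_0>0$ such that, for all $\Delta s\le\Delta s_0$, all $z_0\in K$ and all $u\in(0,1)$, the acceptance probability of Algorithm 1 equals one, and*

$$
|z_n-\Phi_t(z_0)|\le C\Delta s,\qquad |n-N(z_0)|\le C,\qquad |\theta(z_0)-\tfrac12|\le C\Delta s^r .
$$

*(b) Suppose also that $E_\rho[1/g]<\infty$ and that $|\delta|\le\Delta s^{r+1}gQ$ for all small $\Delta s$, where $Q$ is an even function with $E_\rho e^{bQ^\gamma}<\infty$ for some $b,\gamma>0$. Then the rejection probability at stationarity is at most $C\exp(-c\,\Delta s^{-r\gamma})$ for some $C,c>0$ and all small $\Delta s$.*

The proof is in Appendix A 2. Part (a) replaces the limiting bound (4) by the value one, reached before the limit. It also shows that the law of the next position converges weakly to that of RMHMC with exact dynamics.

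In the example of Theorem 1, every forward scheme rejects on $K$ at a rate of order at least $\Delta s^2$. For small $\Delta s$, FM-CHMC with the same integrator never rejects on $K$, and its overall rejection rate is $O(e^{-c/\Delta s^2})$.

### B. General FM-CHMC

Let $b_n$ be any measurable termination criterion satisfying (2), and let $N_{\max}\ge1$. Monotonicity is not required, so a U-turn criterion is allowed. Call an interval of indices $[j,k]$ *complete* if $k-j\ge N_{\max}$, or if the criterion equals one on some run of consecutive states within $z_j,\dots,z_k$. Define

$$
W_i=\min\Big\{\sum_{l=j}^k w_l:\ [j,k]\text{ is complete and contains } i\Big\},\qquad L(z_0)=\frac{W_0}{w_0}. \tag{10}
$$

Only intervals with $k-j\le N_{\max}$ need to be considered. By (2), $L$ is even, so Theorem 2 applies.

**Theorem 4.** *Let $F$ be any reversible map and let $L$ be given by (10). For every $z_0$ and every $u\in(0,1)$, Algorithm 1 terminates and accepts with probability one. Moreover,*

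$$
\sum_{i=0}^{n}w_i>\frac{W_0}{2},\qquad \sum_{i=1}^{n-1}w_i<2W_0 . \tag{11}
$$

The proof is in Appendix B 2. Ref. [4] gives no acceptance guarantee for general criteria. By (11), the distance travelled, measured in weight, is within a factor of two of the shortest distance the criterion calls for. In particular, $n=0$ can occur only when $z_0$ carries more than half the weight of a complete interval. The price of this generality is that evaluating (10) may take up to $N_{\max}$ further steps at each end of the trajectory.

### C. Example: state-dependent integration times

Suppose the desired integration time is a smooth, positive, even function $T(z)$. Write $\dot T$ for its derivative along the Hamiltonian flow.

**Proposition 5.** *Suppose Assumption A holds and $\sup|\dot T|<2$, and take $L=T/(g\Delta s)$. Let $\tau^*(z)$ be the unique solution of*

$$
\tau=\tfrac12\big(T(z)+T(\Phi_\tau z)\big). \tag{12}
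$$

*For every compact $K$ and all sufficiently small $\Delta s$, Algorithm 1 accepts with probability one from every $z_0\in K$. Moreover $z_n=\Phi_{\tau^*(z_0)}(z_0)+O(\Delta s)$, uniformly in $z_0\in K$ and $u$.*

Equation (12) is the symmetric step size rule of Refs. [17, 18], applied to a whole trajectory. Used alone, it does not in general preserve $\rho$. Here the direction probability, which tends to $1/2+\dot T/4$, compensates for this. The proposition is proved together with Theorem 3.

## IV. Results in high dimension

The method also improves the acceptance rate of ordinary HMC. Let $H=\sum_{j=1}^d\big(V(q_j)+p_j^2/2\big)$, where $e^{-V}$ is integrable and $V\in C^3$ has bounded second and third derivatives. Let $F$ be the leapfrog map with constant step size $h$, and take $L=t/h$.

**Theorem 6.** *For each $\eta\in(0,1)$ there is $c>0$, depending only on $V$, $t$ and $\eta$, with the following property. Let $d\ge1$, $\varepsilon\in(0,1/2)$ and*

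$$
h\le \frac{c\,d^{-1/4}}{\log(4/\varepsilon)} .
$$

*At stationarity, with probability at least $1-\varepsilon$, Algorithm 1 accepts a move with $|nh-t|\le\eta t$. Its mean cost is at most $t/h+2$ leapfrog steps.*

The proof is in Appendix A 3. A full-length move with failure probability $\varepsilon$ therefore costs $O(d^{1/4}\log(1/\varepsilon))$ steps.

For standard HMC with $h=\ell d^{-1/4}$, Beskos et al. [19] show under their regularity conditions that the acceptance rate tends to $2\Pr\{\mathcal N(0,1)>\ell^2\sqrt\Sigma/2\}$, for a constant $\Sigma$. When $\Sigma>0$, a limiting rejection rate $\varepsilon$ thus costs of order $d^{1/4}\varepsilon^{-1/2}$ steps. Our gain is in the dependence on $\varepsilon$. We make no claim about mixing times, or about performance at the large step sizes for which frequent rejection is tolerated.

## Appendix A: Derivation of the acceptance probabilities

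### 1. Acceptance probability of forward schemes

We prove Theorem 1.

*The integrator.* Choose a smooth, even, compactly supported function $\psi\ge0$, not identically zero, with support in $\{q_1^2p_2^2>q_2^2p_1^2\}$. Put $g=\sqrt{1+\psi}$. The leapfrog map $\Gamma_h$ acts on each pair $(q_j,p_j)$ by the matrix

$$
\begin{pmatrix}1-h^2/2&h\\-h(1-h^2/4)&1-h^2/2\end{pmatrix}.
$$

Following Refs. [17, 18], define $F(z)=\Gamma_{h(z)}z$, where $h=h(z)$ solves

$$
h=\tfrac12\Delta s\,\big(g(z)+g(\Gamma_hz)\big). \tag{A1}
$$

Since $\nabla g$ has compact support, the right side is a contraction of $[0,1]$ for small $\Delta s$, uniformly in $z$. The solution is therefore unique, and it is smooth in $(\Delta s,z)$ by the implicit function theorem.

The same $h$ solves (A1) at $RF(z)$, because $\Gamma_hR\Gamma_h=R$. Hence $RF$ is a smooth involution and $F$ is reversible. Equation (A1) is the trapezoidal rule for the elapsed time, and $\Gamma_h=\Phi_h+O(h^3)$ locally. So Assumption A holds with $r=2$.

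*A drifting invariant.* The exact flow conserves $H$ and

$$
\Omega=q_1p_2-q_2p_1,\qquad \Xi=q_1q_2+p_1p_2 .
$$

The map $\Gamma_h$ conserves $\Omega$, $\ \Xi-h^2q_1q_2/4$ and $H-h^2|q|^2/8$.

Choose $H_1$ and a smooth function $\chi$ that equals one near $H(\operatorname{supp}\psi)$ and vanishes on $[H_1/2,\infty)$. The function $f=\Omega\,\Xi\,\chi(H)$ is odd and compactly supported. The three conservation laws give, locally uniformly,

$$
f\circ F-f=\Delta s^3g^3\omega+O(\Delta s^4),
$$

where

$$
\omega=\tfrac14\big[\chi(H)(q_1^2p_2^2-q_2^2p_1^2)+\Omega\,\Xi\,\chi'(H)\,q\cdot p\big].
$$

Let $K=\{H\le H_1\}$. An orbit starting outside $K$ is a constant step size leapfrog orbit that stays in $\{H>H_1/2\}$, by the third conservation law. So $f$ vanishes along it. For $z\in K$ and $\beta_n(z)>0$, summing over the steps and using $d\tau=g\,ds$ gives, uniformly,

$$
f(F^nz)-f(z)=\Delta s^2G(z)+o(\Delta s^2),\qquad G=\int_0^t(g^2\omega)\circ\Phi_\tau\,d\tau . \tag{A2}
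$$

The function $G$ also vanishes outside $K$.

Exchanging the indices 1 and 2 changes the sign of $\omega$, so $E_\rho\omega=0$. Since $\Phi_\tau$ preserves $\rho$ and $g^2=1+\psi$,

$$
E_\rho G=\frac t4\,E_\rho\big[\psi\,(q_1^2p_2^2-q_2^2p_1^2)\big]>0 .
$$

*The lower bound.* Put $\bar\beta=1-\sum_n\beta_n$. Detailed balance and the oddness of $f$ give

$$
\sum_nE_\rho[\beta_n\,f\circ F^n]=-\sum_nE_\rho[\beta_nf]=E_\rho[\bar\beta f],
$$

where the last step uses $E_\rho f=0$. Therefore $\sum_nE_\rho[\beta_n(f\circ F^n-f)]=2E_\rho[\bar\beta f]$. Substituting (A2),

$$
E_\rho\big[\bar\beta\,(2f+\Delta s^2G)\big]=\Delta s^2E_\rho G+o(\Delta s^2).
$$

Both $f$ and $G$ are bounded and supported in $K$. Theorem 1 follows with $c=E_\rho G/(2\max|f|)$. ∎

In this example $\delta=O(\Delta s^3)$ on $K$, by (A3) below. Outside $K$ we have $\delta=H\circ F-H=O(\Delta s^3|z|^2)$. Theorem 3(b) thus applies with $Q=C(1+|z|^2)$ and $\gamma=1$, and gives the rate $O(e^{-c/\Delta s^2})$ stated in the text.

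### 2. Acceptance probability of FM-CHMC

We prove Proposition 5 and Theorem 3(a) together. The latter is the case $T\equiv t$. All error terms are uniform in $z_0\in K$ and $u$.

*The trajectory.* Put

$$
P(\tau,z)=\tau-\tfrac12\big(T(z)+T(\Phi_\tau z)\big).
$$

Then $P(0,z)<0$ and $\partial_\tau P\ge1-\frac12\sup|\dot T|>0$. So $\tau^*$ exists, is unique, and is bounded on $K$. Let $\bar\tau=1+\sup_K\tau^*$.

Define $\tau_i$ by $\int_0^{\tau_i}d\tau/g(\Phi_\tau z_0)=i\Delta s$, so that $\Psi_{i\Delta s}z_0=\Phi_{\tau_i}z_0$. We consider only indices $i\ge0$ with $\tau_i\le\bar\tau$. The exact trajectories up to time $\bar\tau$ lie in a fixed compact set. Hence there are $O(1/\Delta s)$ such indices, and their spacings $\tau_{i+1}-\tau_i$ lie between two positive multiples of $\Delta s$. A one-step method with local error $O(\Delta s^{r+1})$ has global error $O(\Delta s^r)$ on bounded intervals [20, Sec. II.3], so

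$$
z_i=\Phi_{\tau_i}(z_0)+O(\Delta s^r).
$$

*The weights.* Let $v_H$ be the Hamiltonian vector field. The flow $\Psi_s$ preserves the density $\rho/g$, since $\operatorname{div}\big((\rho/g)\,g\,v_H\big)=0$. By Taylor's theorem, $F_{\Delta s}-\Psi_{\Delta s}$ is $\Delta s^{r+1}$ times a smooth function. The Jacobians of the two maps therefore also differ by $O(\Delta s^{r+1})$. It follows that, on compact sets,

$$
\delta_0:=\log\frac{\rho/g}{\big((\rho/g)\circ F\big)\,|DF|}=O(\Delta s^{r+1}). \tag{A3}
$$

Multiplying over the steps,

$$
\frac{w_i}{g(z_i)}=\frac{w_0}{g(z_0)}\exp\Big(-\sum_{j=0}^{i-1}\delta_0(z_j)\Big)=\frac{w_0}{g(z_0)}\big(1+O(\Delta s^r)\big). \tag{A4}
$$

*The direction probability.* We have

$$
\delta=\delta_0+\log\frac{T}{T\circ F}=-\Delta s\,\frac{g\dot T}{T}+O(\Delta s^2).
$$

The function $\dot T$ is odd, and $\min\{1,e^{-\delta}\}=1-\delta_+ +O(\delta^2)$. So (7) gives

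$$
\kappa=\tfrac12\dot T+O(\Delta s) \tag{A5}
$$

on compact sets. Definition (7) also gives the general bound

$$
|\kappa|\le\tfrac12L\max\{|\delta|,\ |\delta\circ R|\}. \tag{A6}
$$

For constant $T$, (A3) and (A6) yield $\kappa=O(\Delta s^r)$, which proves the claim about $\theta$. In either case $|\kappa(z_i)|<1$ for small $\Delta s$. Thus $m(z_i)=1$ and $a(Rz_i)=(1-\kappa(z_i))/2$.

*The stopping index.* Multiply both sides of (9) by $\nu=2g(z_0)\Delta s/w_0$. The right side becomes $\nu x=T(z_0)+O(\Delta s)$. By (A4), (A5) and a Riemann sum approximation,

$$
\begin{aligned}
\nu Y_k&=\sum_{i=0}^k\Delta s\,g(z_i)\big(1-\tfrac12\dot T(z_i)\big)+O(\Delta s)\\
&=\tau_k-\tfrac12\big(T(\Phi_{\tau_k}z_0)-T(z_0)\big)+O(\Delta s).
\end{aligned}
$$

Hence $\nu(Y_k-x)=P(\tau_k,z_0)+O(\Delta s)$. As $\partial_\tau P$ is bounded away from zero, the stopping index lies in the range considered, and $\tau_n=\tau^*(z_0)+O(\Delta s)$. This locates $z_n$. The move is accepted because $m(z_n)=1$.

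For $T\equiv t$, the sum in (3) over $k$ steps equals $\tau_k+O(\Delta s)$. So $\tau_N=t+O(\Delta s)$ and $n-N=O(1)$.

*Proof of Theorem 3(b).* By (A6), $|\kappa|\le Q/y$ with $y=2/(t\Delta s^r)$. Theorem 2(d) bounds the rejection probability by

$$
y^{-1}E_\rho[Q;\,Q>y]\le y^{-1}e^{-by^\gamma/2}\,E_\rho\big[Q\,e^{bQ^\gamma/2}\big].
$$

The last expectation is finite. ∎

### 3. Acceptance probability in high dimension

We prove Theorem 6. Let $k=\log(4/\varepsilon)>2$, let $\|\cdot\|_k$ be the $L^k(\rho)$ norm, and take $c\le1$. Constants $C$ depend only on $V$ and $t$.

*One step.* Here $\delta=H\circ F-H$ is a sum of $d$ independent, identically distributed terms $\delta^{(j)}$. For a single coordinate, write $v=p-hV'(q)/2$ and $q'=q+hv$. Then

$$
\delta^{(j)}=V(q')-V(q)-\frac{hv}{2}\big(V'(q)+V'(q')\big)+\frac{h^2}{8}\big(V'(q')^2-V'(q)^2\big).
$$

The error bound for the trapezoidal rule and the bound on $V''$ give $|\delta^{(j)}|\le Ch^3(1+|p|+|V'(q)|)^3$.

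Let $M=\sup|V''|$, so that $V(q-s)\le V(q)-sV'(q)+Ms^2/2$. Exponentiating and integrating gives $E_\rho e^{sV'}\le e^{Ms^2/2}$ for all $s$. Thus $p$ and $V'(q)$ are sub-Gaussian, and $\|\delta^{(j)}\|_k\le Ch^3k^{3/2}$.

The volume-preserving involution $RF$, restricted to one coordinate, reverses the sign of $\delta^{(j)}$. Therefore

$$
0\le E_\rho\delta^{(j)}=E_\rho\big[\delta^{(j)}(1-e^{-\delta^{(j)}});\ \delta^{(j)}>0\big]\le\|\delta^{(j)}\|_2^2\le Ch^6 .
$$

Symmetrization and Khintchine's inequality give $\|\delta-E_\rho\delta\|_k\le2\sqrt{kd}\,\|\delta^{(1)}\|_k$. Since $h^3\sqrt d\le1$, we obtain

$$
\|L\delta\|_k\le Ck^2h^2\sqrt d\le Cc^2 .
$$

Fix a small $\zeta>0$, and choose $c$ so that $\|L\delta\|_k\le\zeta/e$ and $\zeta L\ge1$. By (A6), also $\|\kappa\|_k\le\zeta/e$.

*The whole trajectory.* Consider the three events

$$
|\kappa(z_n)|\le1,\qquad L|\delta(Rz_0)|\le\zeta,\qquad \sum_{i=0}^{n-1}|L\delta(z_i)|^k\le L\zeta^k .
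$$

By Theorem 2(c), the first fails with probability at most $E_\rho[|\kappa|;|\kappa|>1]\le e^{-k}$, and the second with probability at most $2e^{-k}$. By Theorem 2(b) and Markov's inequality, the third fails with probability at most $e^{-k}$. All three therefore hold with probability at least $1-\varepsilon$. In that case the move is accepted, and it remains to locate $n$. The implied constants below are absolute.

Let $0\le j\le\min\{n,3L\}$. Hölder's inequality gives $\sum_{i=0}^{j-1}|\delta(z_i)|\le3\zeta$, so $w_i=w_0(1+O(\zeta))$ for $0\le i\le j$. Since $\delta(Rz_i)=-\delta(z_{i-1})$, (A6) gives $\sum_{i=0}^{j-1}|\kappa(z_i)|\le4\zeta L$. In particular $|\kappa(z_0)|\le4\zeta L$; if $n=0$ this follows from the first event instead. Using $|a-\frac12|\le|\kappa|$ and $Y_{-1}=0$, we find

$$
2Y_{j-1}/w_0=j+O(\zeta L),\qquad 2x/w_0=L+O(\zeta L).
$$

Since $Y_{j-1}<x$, the value $j=\lfloor3L\rfloor$ is impossible for small $\zeta$. Hence $n\le3L$, and we may take $j=n$. Then $Y_{n-1}<x\le Y_{n-1}+w_n$ gives $n=L+O(\zeta L)$. Choosing $\zeta$ as a small multiple of $\eta$ proves the claim. The cost bound is Theorem 2(b). ∎

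## Appendix B: Justification of the FM-CHMC algorithm

This appendix does not use Appendix A.

### 1. Detailed balance and bounds at stationarity

We prove Theorem 2.

*Preliminaries.* The function $\kappa$ is odd and $m$ is even. Checking the cases $|\kappa|\le1$ and $|\kappa|>1$ in (8) gives

$$
\theta+\theta\circ R=1,\qquad a-a\circ R=\kappa . \tag{B1}
$$

Write $w_i(z)$ for the weights (1) started from $z_0=z$. Fix $k\ge0$ and let $J=|DF^k(z)|$. The chain rule and $F^iR=RF^{-i}$ give

$$
J\,w_i(z_k)=w_{k+i}(z),\qquad J\,w_i(Rz_k)=w_{k-i}(z). \tag{B2}
$$

Since $L$ is even, (6), (7) and (B2) imply $\lambda(z_i)w_i=\Lambda_i$ and $\lambda(Rz_i)w_i=\Lambda_{i-1}$. Put $A_i=a(z_i)w_i$ and $B_i=a(Rz_i)w_i$. By (B1),

$$
A_i-B_i=\kappa(z_i)w_i=\Lambda_i-\Lambda_{i-1}. \tag{B3}
$$

Extend $Y$ to all integers by $Y_{-1}=0$ and $Y_i-Y_{i-1}=B_i$, and set $X_i=Y_i+\Lambda_i$. By (B3), $X_i-X_{i-1}=A_i$. Both sequences are nondecreasing, so each of the families

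$$
\mathcal A_i=(X_{i-1},X_i],\qquad \mathcal B_i=(Y_{i-1},Y_i]
$$

consists of disjoint intervals. In Step 2, $x$ is uniform on $\mathcal A_0\subset(0,\infty)$, and $n=k$ exactly when $x\in\mathcal B_k$. Therefore

$$
a(z)\rho(z)\Pr(n=k\mid z_0=z)=\mu_k(z):=|\mathcal A_0\cap\mathcal B_k|, \tag{B4}
$$

where $|\cdot|$ denotes length. States with $a(z)=0$ are never selected in Step 1, and $\mu_k$ vanishes there.

*The key symmetry.* Mark with a star the quantities computed from $z^*=Rz_k$. Since $F^iz^*=Rz_{k-i}$, (B2) gives

$$
JB_i^*=A_{k-i},\qquad J\Lambda_i^*=\Lambda_{k-i-1}.
$$

Summing the first identity, and then adding the second, we obtain

$$
JY_i^*=X_k-X_{k-i-1},\qquad JX_i^*=X_k-Y_{k-i-1}.
$$

Up to endpoints, the map $y\mapsto X_k-Jy$ thus carries $\mathcal A_0^*$ onto $\mathcal B_k$ and $\mathcal B_k^*$ onto $\mathcal A_0$. It follows that

$$
|DF^k(z)|\ \mu_k(RF^kz)=\mu_k(z). \tag{B5}
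$$

In other words, the measure $\mu_k(z)\,dz$ is invariant under the involution $RF^k$.

*Part (a).* Let $q\sim\rho_0$. By (B1), $z_0$ has density

$$
\rho(z)\theta(z)+\rho(Rz)\big(1-\theta(Rz)\big)=2\theta(z)\rho(z).
$$

Since $\theta=a/m$, (B4) shows that on the event of acceptance with $n=k$, the state $z_0$ has the sub-probability density

$$
2\mu_k(z)\min\Big\{\frac1{m(z)},\ \frac1{m(RF^kz)}\Big\}.
$$

By (B5), this measure is invariant under $RF^k$, which exchanges the old and new positions. Rejections leave the position unchanged. The joint law of the two positions is therefore symmetric. The argument treats each $k$ separately, so one may also reject whenever $n$ exceeds a fixed cap.

*Part (b).* This is a variant of the argument behind Kac's return time formula [21]. The event $n>k$ means $x>Y_k$. Since $\theta\le a$,

$$
E\big[\varphi(z_k);\,n>k\big]\le2\int\big|\mathcal A_0\cap(Y_k,\infty)\big|(z)\ \varphi(F^kz)\,dz .
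$$

By (B2), the sequences computed from $y=F^kz$ satisfy

$$
JX_i(y)=X_{k+i}(z)-Y_{k-1}(z),\qquad JY_i(y)=Y_{k+i}(z)-Y_{k-1}(z).
$$

After the change of variables $z\mapsto y$, the bound becomes

$$
2\int\big|\mathcal A_{-k}\cap(Y_0,\infty)\big|(y)\ \varphi(y)\,dy .
$$

The intervals $\mathcal A_{-k}$, $k\ge0$, are disjoint subsets of $(-\infty,X_0]$. Their intersections with $(Y_0,\infty)$ have total length at most $X_0-Y_0=\Lambda_0\le L\rho/2$. Summing over $k$ proves (b). In particular, $n$ is finite almost surely.

*Part (c).* The density of $z_0$ was found above. For $\varphi\ge0$, (B4), (B5) and $\theta\le a$ give

$$
E\varphi(Rz_n)\le2\sum_k\int\mu_k\,\varphi\circ RF^k\,dz=2\sum_k\int\mu_k\,\varphi\,dz\le2E_\rho[a\varphi].
$$

*Part (d).* The acceptance probability is at least $1/m(z_n)$. By (c), the rejection probability is at most

$$
2E_\rho\big[a(1-1/m)\big]=2E_\rho(\kappa-1)_+=E_\rho(|\kappa|-1)_+ ,
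$$

where the last step uses that $\kappa$ is odd. ∎

### 2. General termination criteria

We prove Theorem 4. By (B2), $L(z_i)w_i=W_i$, so $2\Lambda_i=\min\{W_i,W_{i+1}\}$.

*No rejections.* A complete interval containing $i-1$ or $i+1$ remains a complete interval when $i$ is added. Hence $W_i\le W_{i\pm1}+w_i$, and

$$
2\Lambda_{i-1},\ 2\Lambda_i\ \in\ [\,W_i-w_i,\ W_i\,]. \tag{B6}
$$

Thus $|\Lambda_i-\Lambda_{i-1}|\le w_i/2$, that is, $|\kappa|\le1/2$ everywhere. Consequently $m\equiv1$, $\ A_i+B_i=w_i$ and $B_i\ge w_i/4$.

*Termination.* If $\sum_{i\ge0}w_i=\infty$, then $Y_k\to\infty$. Otherwise $2\Lambda_k\le w_k+\dots+w_{k+N_{\max}}\to0$. Since $x<X_0$, we then have $Y_k\ge X_0-\Lambda_k>x$ for large $k$.

*Distance travelled.* From (B3) and $A_i+B_i=w_i$,

$$
2Y_k=\sum_{i=0}^kw_i-\Lambda_k+\Lambda_{-1}. \tag{B7}
$$

Let $S=\sum_{i=0}^nw_i$. Since $Y_n\ge x>\Lambda_{-1}$, (B7) gives $S>\Lambda_{-1}+\Lambda_n$. By (B6),

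$$
2\Lambda_{-1}\ge W_0-S,\qquad 2\Lambda_n\ge2\Lambda_0-\sum_{i=1}^nw_i\ge W_0-S .
$$

Hence $S>W_0/2$.

The second inequality in (11) is trivial for $n=0$. For $n\ge1$, let $S'=\sum_{i=1}^{n-1}w_i$. Since $Y_{n-1}<x<Y_0+\Lambda_0$, (B7) and (B6) give

$$
S'<\Lambda_0+\Lambda_{n-1}\le2\Lambda_0+S'/2\le W_0+S'/2 .
$$

Hence $S'<2W_0$. ∎

## References

1. S. Duane, A. D. Kennedy, B. J. Pendleton and D. Roweth, "Hybrid Monte Carlo," Phys. Lett. B **195**, 216 (1987).
2. M. Girolami and B. Calderhead, "Riemann manifold Langevin and Hamiltonian Monte Carlo methods," J. R. Stat. Soc. B **73**, 123 (2011).
3. Y. Fang, J. M. Sanz-Serna and R. D. Skeel, "Compressible generalized hybrid Monte Carlo," J. Chem. Phys. **140**, 174108 (2014).
4. A. Nishimura and D. Dunson, "Variable length trajectory compressible hybrid Monte Carlo," arXiv:1604.00889 (2016).
5. N. Bou-Rabee, B. Carpenter and M. Marsden, "GIST: Gibbs self-tuning for locally adaptive Hamiltonian Monte Carlo," arXiv:2404.15253 (2024).
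6. N. Bou-Rabee, B. Carpenter, T. S. Kleppe and S. Liu, "The within-orbit adaptive leapfrog No-U-Turn sampler," arXiv:2506.18746 (2025).
7. J. H. Tran, T. S. Kleppe and N. Bou-Rabee, "Locally adaptive step sizes for Hamiltonian Monte Carlo methods," arXiv:2610.16506 (2026).
8. M. D. Hoffman and A. Gelman, "The No-U-Turn sampler," J. Mach. Learn. Res. **15**, 1593 (2014).
9. M. Betancourt, "A conceptual introduction to Hamiltonian Monte Carlo," arXiv:1701.02434 (2017).
10. A. B. Berger, M. Mudigonda, M. R. DeWeese and J. Sohl-Dickstein, "A Markov jump process for more efficient Hamiltonian Monte Carlo," arXiv:1509.03808 (2015).
11. E. Jansson, M. Schauer, R. Seyer and A. Sharma, "Rebalancing Markov jump processes for non-reversible continuous-time sampling," arXiv:2504.12190 (2025).
12. H. Suwa and S. Todo, "Markov chain Monte Carlo method without detailed balance," Phys. Rev. Lett. **105**, 120603 (2010).
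13. H. Suwa, "Reducing rejection exponentially improves Markov chain Monte Carlo sampling," arXiv:2208.03935 (2022).
14. K. S. Turitsyn, M. Chertkov and M. Vucelja, "Irreversible Monte Carlo algorithms for efficient sampling," Physica D **240**, 410 (2011).
15. K. Neklyudov and M. Welling, "Orbital MCMC," arXiv:2010.08047 (2020).
16. R. I. McLachlan and M. Perlmutter, "Energy drift in reversible time integration," J. Phys. A **37**, L593 (2004).
17. P. Hut, J. Makino and S. McMillan, "Building a better leapfrog," Astrophys. J. **443**, L93 (1995).
18. D. Stoffer, "Variable steps for reversible integration methods," Computing **55**, 1 (1995).
19. A. Beskos, N. Pillai, G. Roberts, J. M. Sanz-Serna and A. Stuart, "Optimal tuning of the hybrid Monte Carlo algorithm," Bernoulli **19**, 1501 (2013).
20. E. Hairer, S. P. Nørsett and G. Wanner, *Solving Ordinary Differential Equations I*, 2nd ed. (Springer, 1993).
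21. M. Kac, "On the notion of recurrence in discrete stochastic processes," Bull. Amer. Math. Soc. **53**, 1002 (1947).
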